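\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Pseudo-Dimension of Tractable Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morgenstern and Roughgarden found a class of $n$-bidder auctions that contains a $(1-\eps)$-optimal auction for every product distribution on $[1,H]^n$ and has pseudo-dimension nearly linear in $n$. They asked for such a class over which empirical revenue can also be maximized efficiently. We study the cost of this requirement for fixed $H\ge4$ and fixed small $\eps$, allowing distributions with atoms.

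We prove unconditionally that the least pseudo-dimension of a \emph{convex} near-optimal class of randomized single-item auctions is $n^{\Theta(1/\sqrt\eps)}$. The upper bound is attained by a class that can be optimized by linear programming in time $n^{O(1/\eps)}$. Under the sparse learning parity with noise (LPN) assumption, the same exponent is optimal among all classes over which signed sums of revenues can be maximized to any fixed accuracy in polynomial time. For ordinary $(1-\eps)$-approximate empirical revenue maximization, the assumption gives a lower bound of $n^{\Omega(\log(1/\eps))}$ for one item, and $n^{\Omega(\eps^{-1/3})}$ for a suitable number of identical items. These last two bounds hold even for samples from distributions within a factor $1\pm0.01$ of a product distribution.
\end{abstract}

\section{Introduction}

A seller who has records of past bids can fix a class of auctions and deploy the member that would have earned the most on those records. Morgenstern and Roughgarden~\cite{MR} showed that a well-chosen class gives this method two guarantees. Their \emph{$t$-level auctions} have pseudo-dimension $O(nt\log nt)$, so a modest sample identifies a nearly best member of the class, whether or not the bidders are independent. If the bidders are independent with values in $[1,H]$, and $t$ is of order $\eps^{-1}\log(2H)$, the best member earns a $1-\eps$ fraction of the optimal single-item revenue.

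The method requires an algorithm for the optimization step. The first open question in~\cite{MR} asks for classes that combine low representation error and small pseudo-dimension with a polynomial-time algorithm that approximately maximizes revenue on a given sample. Showing that a particular class is hard to optimize would not answer this question. The seller may use any class, and enlarging a class often makes it easier to optimize.

In this paper we bound how much larger the class has to be. For a single item, pseudo-dimension polynomial in $n$ is attainable at every fixed accuracy. Under a standard average-case assumption, however, the degree of that polynomial must tend to infinity as $\eps\to0$.

\subsection{Our Contributions}

Throughout, $\eps$ and $H$ are fixed and $n$ grows. Auctions may be randomized and are truthful in expectation. A class is \emph{$\eps$-optimal} if it contains a $(1-\eps)$-optimal auction for every product distribution on $[1,H]^n$, including those with atoms. The lower bounds take $H\ge4$ and $\eps$ sufficiently small.

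First, we introduce \emph{low-degree leaderboard auctions} for a single item. They form a convex $\eps$-optimal class of pseudo-dimension $n^{O(1/\sqrt\eps)}$, with an exponent that does not depend on $H$. Any weighted sum of revenues can be maximized over the class exactly, by a linear program of size $n^{O(1/\eps)}$ (Corollary~\ref{cor:upper}).

Second, we show that the exponent $1/\sqrt\eps$ is optimal in two senses (Theorem~\ref{thm:tight}). Unconditionally, every convex $\eps$-optimal single-item class has pseudo-dimension $n^{\Omega(1/\sqrt\eps)}$. Under sparse LPN, so does every $\eps$-optimal single-item class, convex or not, over which signed sums of revenues can be maximized to any fixed accuracy in polynomial time.

Third, we treat the question of~\cite{MR} with no convexity and no signed weights (Theorem~\ref{thm:erm}). Assume sparse LPN, and consider $k$ identical items with $\eps\le c/k^3$ for a small constant $c$. Every $\eps$-optimal class with a polynomial-time $(1-\eps)$-approximate empirical revenue maximizer has pseudo-dimension
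\[
n^{\Omega(k+\log(1/\eps))}.
\]
In particular, no bound of the form $f(\eps)\,n^{O(1)}$ is possible even for one item. The result holds even if the algorithm only has to work on samples from distributions that agree with a product distribution up to a factor $1\pm0.01$ at every profile.

We do not determine the exponent for ordinary empirical revenue maximization over arbitrary single-item classes. Under sparse LPN, our results place it between $\Omega(\log(1/\eps))$ and $O(1/\sqrt\eps)$.

\subsection{Related Work}

Devanur, Huang and Psomas~\cite{DHP}, Gonczarowski and Nisan~\cite{GN}, and Guo, Huang and Zhang~\cite{GHZ} learn near-optimal auctions for independent bidders in polynomial time. Their algorithms optimize against a product distribution built from the empirical marginals. They do not maximize revenue on the given list of profiles, and so they do not compete with the best auction in a class when independence fails. Theorem~\ref{thm:erm} shows that keeping this guarantee has a cost. The sample complexity lower bounds of~\cite{CR,GHZ} are linear in $n$, and we know of no earlier superlinear lower bound on the pseudo-dimension of tractable near-optimal single-item classes.

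Roughgarden and Wang~\cite{RW} give a constant-factor approximation and an APX-hardness result for choosing personalized reserves on a sample. Their hardness result concerns one class, whereas ours concerns all near-optimal classes. Dud\'ik et al.~\cite{Dudik} build online algorithms for level auctions from an assumed optimization oracle.

Our upper bound starts from Ronen's lookahead auctions~\cite{Ronen}, which sell only to the few highest bidders and approach the optimal revenue when bidders are independent. Dobzinski, Fu and Kleinberg~\cite{DFK} optimize lookahead auctions by linear programming. Tabulating an auction on the top $\Theta(1/\eps)$ bidders takes $n^{\Theta(1/\eps)}$ parameters. We reduce the exponent quadratically while keeping the auction exactly feasible and exactly truthful. The use of low-degree polynomials for this purpose is borrowed from agnostic learning~\cite{KKMS}.

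Our lower bounds use several known ideas. The square root comes from the approximate degree of OR~\cite{NS}. The step from degree to dimension follows the approximate rank arguments of Klivans and Sherstov~\cite{KS} and Sherstov~\cite{Sherstov}. The use of uniform convergence to turn a learner into a test for random constraints follows~\cite{DLS,Daniely}, and the use of correlation with noisy parities follows~\cite{KKMS,KK}. What makes these tools applicable is Lemma~\ref{lem:rigid}, which shows that near-optimality alone forces an auction's revenue to approximate a hidden threshold function.

\section{Preliminaries}

\paragraph{Auctions}
There are $n$ bidders with values in $[1,H]$ and $k$ identical items, and each bidder wants one item. An \emph{auction} $A$ specifies winning probabilities $a_i(v)\in[0,1]$ with $\sum_i a_i(v)\le k$, and expected payments $0\le\pi_i(v)\le v_ia_i(v)$. We require that, whatever the others bid, a truthful bid maximizes a bidder's expected utility. The revenue of $A$ at $v$ is $\rev_A(v)=\sum_i\pi_i(v)$, and $\OPT(F)$ is the largest expected revenue of an auction under $F$. As in~\cite{Elkind,GN}, distributions may have atoms.\footnote{The results of~\cite{MR} are stated for continuous distributions. An auction can be changed at all rational profiles without changing its revenue under any continuous product distribution. Near-optimality for those distributions alone would therefore say nothing about the inputs an algorithm receives.}

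Suppose that bids are rounded down to a finite grid containing $1$, and that $a_i$ is nondecreasing in $v_i$. The \emph{threshold payments}
\begin{equation}\label{eq:pay}
\pi_i(v)=\sum_{z\le v_i}z\,\bigl(a_i(z,v_{-i})-a_i(z^-,v_{-i})\bigr)
\end{equation}
then make the rule truthful. Here $z$ ranges over the grid, $z^-$ is its predecessor, and the allocation below the grid is $0$. We use ironed virtual values in the following form.

\begin{fact}[\cite{Myerson,Elkind}]\label{fact:iron}
For every finitely supported value distribution there is a nondecreasing step function $\psi$, equal to $-\infty$ below the support and with $\psi(v)\le v$, that has the following property. In any auction, with the other bids fixed, the bidder's expected payment is at most $\E[\psi(v)a(v)]$. Equality holds under threshold payments if $a$ is a nondecreasing function of $\psi(v)$ that vanishes at $-\infty$.
\end{fact}

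\paragraph{Classes of Auctions}
A class $\C$ consists of a set $\C_n$ of auctions for each $n$. Its \emph{pseudo-dimension} is the largest $m$ for which there are profiles $v^1,\dots,v^m$ and targets $r^1,\dots,r^m$ such that the vectors $(\one[\rev_A(v^j)\ge r^j])_{j\le m}$, for $A\in\C_n$, exhaust $\{0,1\}^m$. The class is \emph{convex} if its revenue functions form a convex set for each $n$.

We use two standard facts~\cite{AB}. A subset of a $D$-dimensional vector space of functions has pseudo-dimension at most $D$. For a uniformly bounded class of pseudo-dimension $o(m)$, the largest deviation between the average over $m$ independent samples and the expectation tends to $0$ in probability, uniformly over distributions. We refer to the second fact as \emph{uniform convergence}.

We say that $\C$ admits \emph{signed optimization} if, for every fixed $\delta>0$, there is a randomized polynomial-time algorithm for the following task. Given profiles $v^1,\dots,v^m$ and weights $w_j\in\{-1,0,1\}$, estimate
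\[
\sup_{A\in\C_n}\frac1m\sum_j w_j\,\rev_A(v^j)
\]
to within $\delta$, with probability at least $2/3$. In \emph{$(1-\eps)$-approximate empirical revenue maximization} (ERM), all weights are $1$ and the output must lie between $1-\eps$ times the supremum and the supremum. An algorithm that finds an approximately best auction whose revenue can be evaluated efficiently provides such an output.

\paragraph{The Hardness Assumption}
\begin{assumption}[Sparse LPN]\label{ass}
There are constants $\eta\in(0,1/2)$, $c_0>0$ and $d_0$ such that the following holds for every fixed $d\ge d_0$. Consider $\lceil N^{c_0d}\rceil$ examples $(J,\xi)$, where the sets $J$ are independent uniform $d$-subsets of $[N]$. In the \emph{null} case the labels $\xi$ are independent uniform signs. In the \emph{planted} case a uniform subset $X\subseteq[N]$ is drawn once, and each label is $(-1)^{|J\cap X|}$, negated independently with probability $\eta$. Every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$ as $N\to\infty$.
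\end{assumption}

Assumptions of this form go back to Alekhnovich~\cite{Alek}; see~\cite{BBTV} for an overview. The known polynomial-time algorithms need about $N^{d/2}$ examples, and sum-of-squares lower bounds support this threshold~\cite{KMOW}.

Bounds of the form $n^{O(\cdot)}$ and $n^{\Omega(\cdot)}$ are asserted for all sufficiently large $n$. The constants in their exponents are absolute, or depend only on the constants of Assumption~\ref{ass} when it is used.

\section{Tractable Single-Item Auctions}\label{sec:upper}

In this section $k=1$. We define the class, bound its pseudo-dimension, and then bound its representation error.

\subsection{Low-Degree Leaderboard Auctions}

Let $q\ge2$ be an integer, and set $K=q^2$ and $M=4K+2$. Round all bids down to multiples of $1/K$. The resulting grid has $L\le KH$ points. We assume $n\ge M$. For the finitely many smaller $n$, we take the class of all grid auctions with threshold payments.

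Sort the bidders by decreasing rounded bid, breaking ties by index. The \emph{leaderboard} consists of the first $M$ names $i_1,\dots,i_M$ and their rounded bids $u=(u_1,\dots,u_M)$. A \emph{degree-$d$ leaderboard auction} is an auction with threshold payments in which unlisted bidders never win, and the bidder in position $s$ wins with probability
\begin{equation}\label{eq:form}
\sum_{J\subseteq[M],\ |J|\le d} f\bigl(s,J,u,(i_j)_{j\in J}\bigr)
\end{equation}
for some table $f$ of real numbers. Each term may depend on all the listed bids but on only $d$ of the names. We write $\LB_q$ for the class with $d=6q$.

\begin{example}
Selling to the first bidder on the leaderboard if she meets a common reserve has degree $0$. If the reserve depends on her name, the degree is $1$. Degree $M$ permits arbitrary dependence on the leaderboard.
\end{example}

\subsection{The Pseudo-Dimension of Leaderboard Auctions}

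\begin{theorem}\label{thm:dim}
The class $\LB_q$ is convex and has pseudo-dimension at most $M(2L)^Mn^{6q}$. Any rationally weighted sum of revenues can be maximized over $\LB_q$ by a linear program with $(2nL)^{O(M)}$ variables and constraints.
\end{theorem}

\begin{proof}
A table $f$ defines an auction exactly when the probabilities~\eqref{eq:form} are nonnegative, sum to at most $1$, and are monotone in the bidder's own bid. Monotonicity for an unlisted bidder follows from nonnegativity. When a listed bidder raises her bid by one grid step, the old leaderboard determines the new one. Each leaderboard therefore contributes $O(M)$ linear constraints on $f$. There are at most $(nL)^M$ candidate lists, and a list occurs if and only if it is the leaderboard of the profile in which every unlisted bidder bids $1$.

By~\eqref{eq:pay}, the revenue function depends linearly on $f$. This gives convexity and the linear program. It also places the revenue functions in a vector space whose dimension is at most the number of entries of $f$, which is at most $M(2L)^Mn^{6q}$.
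\end{proof}

\subsection{The Representation Error of Leaderboard Auctions}

\begin{theorem}\label{thm:rep}
For every product distribution $F$ on $[1,H]^n$, the class $\LB_q$ contains an auction with expected revenue at least $(1-O(1/q^2))\OPT(F)$. The implied constant is absolute.
\end{theorem}

The optimal auction serves a bidder with positive virtual value when nobody has a higher one. We replace this test by a polynomial in the total \emph{weight} of the bidders ahead of her. Convexity of the polynomial gives truthfulness, and a telescoping sum gives feasibility. The polynomial is least accurate at low scores, but in that range many bidders have nearly the best score, so its errors cost little.

\begin{lemma}\label{lem:poly}
There is a polynomial $P$ of degree at most $6q-4$ that is nonnegative, nonincreasing and convex on $[0,5]$, with $P(0)=1$ and $P(z)=O((Kz)^{-4})$ on $(0,5]$.
\end{lemma}

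\begin{proof}
The Fej\'er kernel $\Phi(\sin^2x)=\sin^2(qx)/(q^2\sin^2x)$ defines a polynomial $\Phi$ of degree $q-1$. It satisfies $0\le\Phi(s)\le1/(Ks)$ on $(0,1]$ and $\Phi(s)\ge4/\pi^2$ on $[0,1/K]$. Let
\[
P_0(z)=\int_z^1(s-z)\Phi(s)^6\,ds.
\]
This polynomial has degree $6q-4$ and is nonnegative, nonincreasing and convex on $[0,1]$. The bounds on $\Phi$ give $P_0(0)=\Omega(K^{-2})$ and $P_0(z)\le K^{-6}z^{-4}/4$. Take $P(z)=P_0(z/5)/P_0(0)$.
\end{proof}

Gonczarowski and Nisan~\cite[Lemma~1.2(a)]{GN} show that, for a product distribution, requiring a single-item auction to depend only on bids rounded down to multiples of $1/K$ costs at most $1/K$ in expected revenue. Since $\OPT(F)\ge1$, we may assume that $F$ is supported on the grid.

\paragraph{Scores and weights}
Order the pairs $(z,i)$ of a grid value and a bidder as on the leaderboard, and give $(z,i)$ mass $\Pr[v_i=z]$. Take the shortest initial segment of mass greater than $K-1$. Its mass is at most $K$. Call bidder $i$ \emph{eligible} if $(v_i,i)$ lies in this segment, and let $w$ be the value in its last pair. Eligible bidders have values at least $w$, and the others have values at most $w$.

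The \emph{score} $\psi_i=\psi_i(v_i)$ is the ironed virtual value of $F_i$ conditioned on eligibility. It is $-\infty$ when $i$ is ineligible, and we set it to $-\infty$ everywhere if $i$ is eligible with probability zero. For $y>0$ define
\begin{align*}
\mu(y)&=\sum_i\Pr[i\text{ is eligible and }v_i\ge y], & \omega(y)&=\bigl(K\max\{1,\mu(y)\}\bigr)^{-1/2},\\
B_y&=\{i:\psi_i\ge y\}, & \nu(y)&=\E|B_y|.
\end{align*}
The weight $\omega$ is nondecreasing and takes values in $[1/K,1/\sqrt K]$. Put
\[
W=\E\max\{0,\psi_1,\dots,\psi_n\}=\int_0^\infty\Pr[B_y\ne\emptyset]\,dy.
\]
Independence gives
\begin{equation}\label{eq:nonempty}
\Pr[B_y\ne\emptyset]\ge1-e^{-\nu(y)}\ge\frac{\nu(y)}{1+\nu(y)}.
\end{equation}
The next lemma says that if many values reach $z$, then many scores nearly reach $z$.

\begin{lemma}\label{lem:crowd}
If $z>0$ and $\mu(z)>0$, then $\int_0^z(1+\nu(y))^{-2}\,dy\le2W/\mu(z)$.
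\end{lemma}

\begin{proof}
Let $E_i$ be the event that $i$ is eligible and $v_i\ge z$. Fact~\ref{fact:iron}, applied to a posted price of $z$, gives $\E[\psi_i;E_i]\ge z\Pr[E_i]$. Hence, for $0<y<z$,
\[
(z-y)\mu(z)\le\sum_i\E(\psi_i-y)^+=\int_y^\infty\nu(s)\,ds\le(1+\nu(y))W.
\]
The last step uses~\eqref{eq:nonempty} and the monotonicity of $\nu$. The integrand in the lemma is therefore at most $\min\{1,W^2/(\mu(z)(z-y))^2\}$, whose integral is at most $2W/\mu(z)$.
\end{proof}

\paragraph{The auction}
Let $U$ be the sum of $\omega(v_j)$ over the eligible bidders, and let $U_{-i}$ be the same sum without $i$. Rank the bidders with positive scores by decreasing score, breaking ties by index. Let $Z_i$ be the sum of $\omega(\psi_j)$ over the bidders ranked ahead of $i$. Since $\psi_j\le v_j$, we have $Z_i\le U_{-i}$. Define
\begin{equation}\label{eq:alloc}
a_i(v)=\begin{cases}P(Z_i)-P(Z_i+\omega(\psi_i))&\text{if }\psi_i>0\text{ and }U_{-i}\le4,\\0&\text{otherwise.}\end{cases}
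\end{equation}

\begin{lemma}\label{lem:member}
With threshold payments, the rule~\eqref{eq:alloc} is an auction in $\LB_q$. Its expected revenue is $\int_0^\infty\E\bigl[\sum_{i\in B_y}a_i\bigr]dy$.
\end{lemma}

\begin{proof}
If $U_{-i}\le4$ for some $i$, then $U\le5$. In that case the differences $P(Z_j)-P(Z_j+\omega(\psi_j))$, over all bidders with positive scores, are nonnegative and telescope to at most $P(0)=1$. Otherwise nobody wins. So the rule is feasible.

With $v_{-i}$ fixed, $a_i$ depends on $v_i$ only through $\psi_i$. As $\psi_i$ rises, $Z_i$ cannot rise and $\omega(\psi_i)$ cannot fall. Since $P$ is convex and nonincreasing, $a_i$ cannot fall. Thus the rule is truthful, and by Fact~\ref{fact:iron} its expected revenue is $\E\sum_{i:\psi_i>0}\psi_ia_i$. This equals the stated integral.

It remains to check the form~\eqref{eq:form}. The eligible bidders form an initial segment of the leaderboard order. If there are at least $M$ of them, then $U_{-i}\ge(4K+1)/K>4$ for every $i$, and nobody wins. In particular, unlisted bidders never win. Fix $u$ and a position $s$, and split the winning probability according to the number $e$ of eligible bidders, where $s\le e<M$.

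The indicator that this number equals $e$ depends only on the names $i_e$ and $i_{e+1}$. Given $e$, the condition $U_{-i_s}\le4$ depends on no names. Finally, $Z_{i_s}$ is a sum of terms that each depend on $i_s$ and one other name. Expanding $P$ therefore gives terms that depend on at most $2+1+(6q-4)\le6q$ names.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
We first compare $\OPT(F)$ with $W$. Take any auction, and condition on the set of eligible bidders and the values of the others. Fact~\ref{fact:iron} bounds the payments of the eligible bidders, and each other bidder pays at most $wa_i$. Hence
\begin{equation}\label{eq:opt}
\OPT(F)\le\E\max\{w,\psi_1,\dots,\psi_n\}=W+\int_0^w\Pr[B_y=\emptyset]\,dy\le W+\frac{4W}{K-1}.
\end{equation}
The last step uses $e^{-\nu}\le2(1+\nu)^{-2}$, Lemma~\ref{lem:crowd}, and $\mu(w)>K-1$.

We now compare the revenue of~\eqref{eq:alloc} with $W$. There are two sources of loss.

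\emph{The event $U>4$.} Summing over the grid from the top gives $\E U\le\int_0^K(Ks)^{-1/2}ds=2$. The variable $U$ is a sum of independent terms in $[0,1/\sqrt K]$, so Bernstein's inequality gives $\Pr[U>3]\le e^{-\sqrt K/5}$. If $U>4$ then $U_{-i}>3$, and the latter event is independent of $v_i$. A union bound over $i$ and~\eqref{eq:nonempty} give
\[
\Pr[B_y\ne\emptyset,\ U>4]\le\min\{1,\nu(y)\}\Pr[U>3]\le2e^{-\sqrt K/5}\Pr[B_y\ne\emptyset].
\]
Integrating over $y$ bounds this loss by $O(W/K)$.

\emph{The event $U\le4$.} If $B_y\ne\emptyset$, telescoping and Lemma~\ref{lem:poly} give
\[
1-\sum_{i\in B_y}a_i=P\Bigl(\sum_{i\in B_y}\omega(\psi_i)\Bigr)\le P\bigl(|B_y|\,\omega(y)\bigr)=O\left(\frac{\max\{1,\mu(y)\}^2}{K^2|B_y|^4}\right).
\]
The loss is thus at most $O(K^{-2})$ times
\begin{equation}\label{eq:loss}
\int_0^\infty\max\{1,\mu(y)\}^2\;\E\bigl[|B_y|^{-4};\,B_y\ne\emptyset\bigr]\,dy.
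\end{equation}
The range where $\mu(y)<1$ contributes at most $W$. The Chernoff bound $\Pr[|B_y|\le\nu(y)/2]\le e^{-\nu(y)/8}$ shows that the expectation in~\eqref{eq:loss} is $O((1+\nu(y))^{-2})$. Consider a nonempty range where $2^s\le\mu(y)<2^{s+1}$, with $s\ge0$. Apply Lemma~\ref{lem:crowd} at the largest grid value $z$ with $\mu(z)\ge2^s$. It shows that this range contributes $O(4^s\cdot W/2^s)$. Summing over $2^s\le K$ bounds~\eqref{eq:loss} by $O(KW)$, so this loss is also $O(W/K)$.

The expected revenue is therefore at least $(1-O(1/K))W$, and~\eqref{eq:opt} completes the proof.
\end{proof}

Taking $q=\Theta(1/\sqrt\eps)$ in Theorems~\ref{thm:dim} and~\ref{thm:rep} gives the following.

\begin{corollary}\label{cor:upper}
For every fixed $\eps\in(0,1)$ and $H$, there is a convex $\eps$-optimal class of randomized single-item auctions with pseudo-dimension $n^{O(1/\sqrt\eps)}$. It admits exact ERM and exact signed optimization in time polynomial in the input length and $n^{1/\eps}$.
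\end{corollary}

\section{The Rigidity of Near-Optimal Auctions}\label{sec:rigid}

This section constructs product distributions under which every near-optimal auction has nearly the same revenue on most profiles of a simple form. Both lower bounds rest on this construction.

Fix the number $k$ of items and a number $\lambda\ge1$. The bidders are $0,1,\dots,N$, where $N=n-1\to\infty$. Put $p=\lambda/N$ and $\gamma=1/(4\lambda)$. For $Y\subseteq[N]$ define a product distribution $F^Y$ as follows.
\begin{itemize}
\item Bidder $0$ has value $3$ with probability $1/(2+\gamma)$, and value $4$ otherwise.
\item A bidder in $Y$ has value $2$ with probability $p$, and value $1$ otherwise.
\item A bidder in $[N]\setminus Y$ has value $2$ with probability $p$, value $3$ with probability $2\gamma p$, and value $1$ otherwise.
\end{itemize}
For $b\in\{3,4\}$ and $T\subseteq[N]$, let $(b,T)$ denote the profile in which bidder $0$ has value $b$, the bidders in $T$ have value $2$, and the rest have value $1$. Let $\beta(T)$ be the sum of the $k-1$ largest of $v_1,\dots,v_N$ in this profile. Define
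\[
g_Y(T)=\one[\,|T\cap Y|<k\,],\qquad R_Y(3,T)=\beta(T)+2+g_Y(T),\qquad R_Y(4,T)=\beta(T)+4-g_Y(T).
\]
A \emph{$p$-random} set contains each element of $[N]$ independently with probability $p$.

\begin{lemma}\label{lem:rigid}
Suppose that $A$ has expected revenue at least $(1-\eps)\OPT(F^Y)$ under $F^Y$. Then for $b\in\{3,4\}$ and a $p$-random set $T$,
\[
\E_T\bigl|\rev_A(b,T)-R_Y(b,T)\bigr|\le160k\lambda\eps+o(1),
\]
where the $o(1)$ term is uniform in $Y$ and $A$.
\end{lemma}

\begin{proof}
Each bidder's support consists of consecutive integers. By truthfulness, her utility at $z+1$ exceeds her utility at $z$ by at least $a_i(z,v_{-i})$. Her utility at her lowest value is nonnegative. So on the support of $F^Y$,
\begin{equation}\label{eq:slack}
\rev_A(v)=\sum_i\Bigl(v_ia_i(v)-\sum_{z<v_i}a_i(z,v_{-i})\Bigr)-s(v),\qquad s(v)\ge0,
\end{equation}
where $z$ ranges over the support of bidder $i$.

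The expected revenue is therefore $\E[\sum_i\phi_ia_i-s]$, where $\phi_i(z)=z-\Pr[v_i>z]/\Pr[v_i=z]$. These virtual values are:
\begin{itemize}
\item $2-\gamma$ and $4$ for bidder $0$;
\item $1-O(p)$ and $2$ for a bidder in $Y$;
\item $1-O(p)$, $2-2\gamma$ and $3$ for a bidder in $[N]\setminus Y$.
\end{itemize}
For large $N$ they are positive and increasing. Thus serving the $k$ highest virtual values, with ties broken by index, is a truthful rule that can be implemented with $s=0$. Call its allocation $a^*$.

From now on, replace each virtual value $1-O(p)$ by $1$. This changes virtual welfare by $O(kp)$, and $a^*$ still maximizes it. The \emph{regret}
\[
\Delta(v)=\sum_i\phi_i(v_i)\bigl(a_i^*(v)-a_i(v)\bigr)+s(v)
\]
is nonnegative, and near-optimality gives $\E_{F^Y}\Delta\le4k\eps+o(1)$. For large $N$, the probability of $(b,T)$ under $F^Y$ is at least
\[
\frac49\Bigl(1-\frac{2\gamma p}{1-p}\Bigr)^N p^{|T|}(1-p)^{N-|T|}\ge\frac15\,p^{|T|}(1-p)^{N-|T|},
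\]
because $2\gamma pN=1/2$. Consequently
\begin{equation}\label{eq:regret}
\E_T\Delta(b,T)\le20k\eps+o(1).
\end{equation}

Next, small regret constrains the allocation. At a profile $(b,T)$ and for $z>0$, let $D(z)=\sum_{i:\phi_i\ge z}(a_i^*-a_i)$. We have $D(z)\ge0$, since $a^*$ serves as many of these bidders as is feasible, and $\int_0^\infty D(z)\,dz\le\Delta$. The function $D$ is constant between consecutive elements of $\{0,1,2-2\gamma,2-\gamma,2,4\}$, which are at least $\gamma$ apart. So $0\le D\le\Delta/\gamma$. It follows that $a$ and $a^*$ give the bidders with any one virtual value the same total allocation, up to $\Delta/\gamma$. In particular,
\begin{equation}\label{eq:probe}
|a_0(3,T)-g_Y(T)|\le\Delta(3,T)/\gamma.
\end{equation}

Finally we pass from allocations to revenue. By the definition of $\Delta$,
\[
\sum_iv_ia_i-s-\sum_iv_ia_i^*=-\Delta+\sum_i(v_i-\phi_i)(a_i-a_i^*).
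\]
The factor $v_i-\phi_i$ is $1+\gamma$ for bidder $0$ at value $3$, is $2\gamma$ on $T\setminus Y$, and is zero otherwise. The right side therefore has absolute value at most $\Delta+(1+3\gamma)\Delta/\gamma\le2\Delta/\gamma$ when $b=3$, and at most $3\Delta\le\Delta/\gamma$ when $b=4$. Also, $\sum_iv_ia_i^*$ equals $\beta(T)+2+g_Y(T)$ when $b=3$, and $\beta(T)+4$ when $b=4$. Combining this with~\eqref{eq:slack} and~\eqref{eq:probe} gives, for both values of $b$,
\[
|\rev_A(b,T)-R_Y(b,T)|\le\frac{\Delta(3,T)+\Delta(b,T)}{\gamma}+\sum_{i\in T}a_i(b,T\setminus\{i\}).
\]
The last sum has expectation $\frac p{1-p}\E_T\sum_{i\in[N]\setminus T}a_i(b,T)\le\frac{kp}{1-p}=o(1)$. Now apply~\eqref{eq:regret}.
\end{proof}

\begin{remark}
Our lower bounds use $\eps$-optimality only for the distributions $F^Y$. These have at most seven distinct virtual values, so their optimal auctions are $7$-level auctions in the sense of~\cite{MR}. With no convexity or tractability requirement, pseudo-dimension $O(n\log n)$ suffices for all of them.
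\end{remark}

\section{A Matching Lower Bound}\label{sec:tight}

\begin{theorem}\label{thm:tight}
Let $H\ge4$, let $\eps$ be sufficiently small, and let $\C$ be an $\eps$-optimal class of single-item auctions. Then $\C$ has pseudo-dimension $n^{\Omega(1/\sqrt\eps)}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\C$ is convex;
\item[(b)] $\C$ admits signed optimization and Assumption~\ref{ass} holds.
\end{enumerate}
\end{theorem}

For $k=1$, the function $1-g_Y$ is an OR over the elements of $T$. Lemma~\ref{lem:rigid} controls the revenue only on typical sets, for which $|T\cap Y|$ is small. This is enough, because revenue is bounded on all sets. We use the following inequality of Ehlich--Zeller and Rivlin--Cheney.

\begin{fact}[see~\cite{NS}]\label{fact:markov}
Suppose that a polynomial $Q$ maps $\{0,1,\dots,\ell\}$ into an interval of length $h$, and that $|Q'(x)|\ge c>0$ for some $x\in[0,\ell]$. Then $\deg Q\ge\sqrt{c\ell/(c+h)}$.
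\end{fact}

Set $\lambda=\lfloor1/(25000\eps)\rfloor$ and assume $\lambda\ge8$. For each $Y$, choose $A_Y\in\C_n$ that is $(1-\eps)$-optimal for $F^Y$, and write $f_Y(T)=\rev_{A_Y}(3,T)\in[0,3]$. Let $S$ be $(2/\lambda)$-random, and let $X$ be an independent uniform subset of $[N]$. Then $Y=S\cap X$ is $(1/\lambda)$-random.

\begin{lemma}\label{lem:corr}
Let $\kappa=(2\lambda)^{-2\lambda}/8$. For every large $N$ there are integers $\sqrt{\lambda/28}\le j\le\ell\le2\lambda$ with the following property. Let $J\subseteq T\subseteq[N]$ be a uniformly random pair of sets of sizes $j$ and $\ell$, independent of $(S,X)$, and put
\[
\chi_{S,X}(J,T)=\one[T\cap S=J]\,(-1)^{|J\cap X|}.
\]
Then $\bigl|\E[\chi_{S,X}(J,T)\,f_{S\cap X}(T)]\bigr|\ge\kappa$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, a $p$-random set has size in $[\lambda/2,2\lambda]$ with probability at least $1/2$. Lemma~\ref{lem:rigid} therefore gives an $\ell$ in this range such that, for a uniform $\ell$-set $T$,
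\[
\E_{Y,T}\bigl|f_Y(T)-2-g_Y(T)\bigr|\le320\lambda\eps+o(1).
\]
For $0\le z\le\ell$ let $G(z)=\E[f_Y(T)\mid|T\cap Y|=z]$. The count $|T\cap Y|$ is binomial with parameters $\ell$ and $1/\lambda$. Since $(1-1/\lambda)^{2\lambda}\ge1/9$, it takes each of the values $0$ and $1$ with probability at least $1/18$. As $18\cdot320\lambda\eps<0.24$, for large $N$ we obtain
\[
G(0)\ge11/4,\qquad G(1)\le9/4,\qquad 0\le G\le3.
\]

Let $\widehat G_j=\sum_z(-1)^z\binom jzG(z)$, so that $G(z)=\sum_{j=0}^\ell(-1)^j\binom zj\widehat G_j$. Suppose that $|\widehat G_j|\le2^{-\ell}/8$ for every $j$ with $\sqrt{\lambda/28}\le j\le\ell$. Dropping these terms leaves a polynomial $Q$ of degree less than $\sqrt{\lambda/28}$ that is within $1/8$ of $G$ on $\{0,\dots,\ell\}$. In particular $Q(0)-Q(1)\ge1/4$. Fact~\ref{fact:markov}, with $c=1/4$ and $h=13/4$, gives $\deg Q\ge\sqrt{\ell/14}\ge\sqrt{\lambda/28}$, a contradiction. Hence some $j$ in this range has $|\widehat G_j|>2^{-\ell}/8$.

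For this $j$, condition on $T\cap S=J$ and $|J\cap X|=z$. Then $T$ is uniform, $T\cap Y$ is a uniform $z$-subset of $T$, and each element outside $T$ lies in $Y$ independently with probability $1/\lambda$. So the conditional mean of $f_Y(T)$ is $G(z)$, and
\[
\E[\chi_{S,X}\,f_Y]=(2/\lambda)^j(1-2/\lambda)^{\ell-j}\,2^{-j}\,\widehat G_j.
\]
This has absolute value at least $\lambda^{-\ell}2^{-\ell}/8\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Work in $L^2$ of the uniform distribution on pairs $(J,T)$, and let $V$ be the span of all the functions $f_Y$. Fix $S$ and a unit vector $e$. Distinct parities of $X$ are orthonormal, so by Cauchy--Schwarz,
\[
\E_X\langle e,\chi_{S,X}\rangle^2=\sum_{J_0}\Bigl(\E\bigl[e\cdot\one[J=J_0=T\cap S]\bigr]\Bigr)^2\le\sum_{J_0}\binom Nj^{-1}\E\bigl[e^2\,\one[J=J_0]\bigr]=\binom Nj^{-1}.
\]
Sum this over an orthonormal basis of $V$, and write $\Pi$ for the projection onto $V$. Since $f_Y\in V$ and $\|f_Y\|\le3$, Lemma~\ref{lem:corr} gives
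\[
\kappa^2\le\E_{S,X}\langle f_{S\cap X},\chi_{S,X}\rangle^2\le9\,\E_{S,X}\|\Pi\chi_{S,X}\|^2\le9\dim V\Big/\binom Nj.
\]

Restrict the revenue functions of $\C_n$ to the profiles $(3,T)$ with $|T|=\ell$. They form a convex set whose affine hull has some dimension $D\ge\dim V-1$. Choose $D$ coordinates onto which this hull projects surjectively. The projection of the convex set then has an interior point, and using that point as the vector of targets shatters these $D$ profiles. The pseudo-dimension is thus at least $\kappa^2\binom Nj/9-1$, where $\sqrt{\lambda/28}\le j\le2\lambda$.

(b) Take $\eps$ small enough that $\sqrt{\lambda/28}\ge d_0$. Suppose that the pseudo-dimension is at most $N^{(c_0/2)\sqrt{\lambda/28}}$ for infinitely many $N$. Pass to a subsequence on which $j$, $\ell$ and the sign $\tau$ of the expectation in Lemma~\ref{lem:corr} are constant. Let $\kappa'=(1-2\eta)\kappa$.

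We distinguish the two cases of Assumption~\ref{ass} for $d=j$. Draw $S$ once. For each of the $m=\lceil N^{c_0j}\rceil$ examples $(J,\xi)$, extend $J$ uniformly to an $\ell$-set $T$, and give the profile $(3,T)$ the weight $\tau\,\xi\,\one[T\cap S=J]$. Estimate the signed optimum to within $\kappa'/8$, taking a median of repeated runs so that the failure probability is $o(1)$. Accept if the estimate exceeds $\kappa'/4$.

In the null case, conditioned on $S$, every auction has expected weighted revenue $0$. The functions $(v,w)\mapsto w\,\rev_A(v)$ have at most twice the pseudo-dimension of $\C_n$, because a shattered set has no points of weight $0$ and its points of each sign are shattered by $\C_n$. This is $o(m)$. By uniform convergence, the test accepts with probability $o(1)$.

In the planted case, consider the expected weighted revenue of $A_{S\cap X}$ conditioned on $(S,X)$. It is at most $3$, and its mean is at least $\kappa'$ by Lemma~\ref{lem:corr}. It is therefore at least $\kappa'/2$ with probability at least $\kappa'/6$. On that event, Hoeffding's inequality shows that the test accepts with probability $1-o(1)$. The advantage is at least $\kappa'/6-o(1)$ along the subsequence, contradicting Assumption~\ref{ass}.
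\end{proof}

\begin{remark}
Part~(a) is a statement about dimension and does not by itself bound sample complexity, since taking convex hulls preserves uniform convergence. Part~(b) and Theorem~\ref{thm:erm} below use the pseudo-dimension only to obtain uniform convergence. They cannot be avoided by changing to another complexity measure that guarantees it.
\end{remark}

\section{Ordinary Empirical Revenue Maximization}\label{sec:erm}

With nonnegative weights, the tiny correlation in Lemma~\ref{lem:corr} can be hidden by the $\eps$ loss that the class is allowed. In this section we use shorter parities, whose correlation with $g_Y$ is larger than that loss. For $\theta\in(0,1)$, call a distribution $D$ on $\{1,2,3,4\}^n$ \emph{$\theta$-nearly independent} if some product distribution $F$ satisfies $(1-\theta)F(v)\le D(v)\le(1+\theta)F(v)$ for every $v$.

\begin{theorem}\label{thm:erm}
Under Assumption~\ref{ass} there is a constant $c>0$ with the following property. Fix $H\ge4$, $k\ge1$, a rational $\theta\in(0,1)$, and $0<\eps\le c\theta/k^3$. Let $\C$ be an $\eps$-optimal class of $k$-item auctions. Suppose that a polynomial-time algorithm solves $(1-\eps)$-approximate ERM over $\C$ with probability at least $2/3$ whenever its input is an i.i.d.\ sample from a $\theta$-nearly independent distribution. Then $\C$ has pseudo-dimension $n^{\Omega(k+\log(\theta/\eps))}$.
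\end{theorem}

The role of negative weights is played by a conflict between the two values of bidder $0$.

\begin{lemma}\label{lem:conflict}
Every auction $A$ and every set $T$ satisfy $\rev_A(3,T)+\rev_A(4,T)\le2\beta(T)+6$.
\end{lemma}

\begin{proof}
Let $a=a_0(3,T)$ and $a'=a_0(4,T)$. Bidder $0$ pays at most $3a$ at value $3$. At value $4$ she can obtain utility at least $a$ by bidding $3$, so she pays at most $4a'-a$. The other bidders pay at most the value they receive, which is at most $\beta(T)+2(1-a)$ and $\beta(T)+2(1-a')$ in the two profiles. The total is at most $2\beta(T)+4+2a'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Put $\theta'=(1-2\eta)\theta$, and let $d\ge2k$ be the largest integer with
\begin{equation}\label{eq:d}
3000\,d^3\,2^{d-2k}\,\eps\le\theta'.
\end{equation}
If $c$ is small enough, then $d$ exists, $d\ge d_0$, and $d=\Omega(k+\log(\theta/\eps))$. Use the construction of Section~\ref{sec:rigid} with $\lambda=d$. Suppose that the pseudo-dimension is at most $N^{c_0d/2}$ for infinitely many $N$, and consider only these $N$.

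We convert each example $(J,\xi)$ of arity $d$ into a profile $(b,T)$. Draw a size from the binomial distribution with parameters $N$ and $p=d/N$. If the size is not $d$, choose $T$ uniformly of that size and $b$ uniformly from $\{3,4\}$. If the size is $d$, set $T=J$, and set $b=3$ with probability $(1+\theta(-1)^{k-1}\xi)/2$ and $b=4$ otherwise. In both the null and planted cases, $T$ is $p$-random. Call $\rev_A(b,T)-\beta(T)-3$ the \emph{excess} of $A$ at this profile.

In the null case $b$ is uniform and independent of $T$, so the profiles are drawn from a product distribution. By Lemma~\ref{lem:conflict}, every auction has expected excess at most $0$. By uniform convergence, the largest average excess in $\C_n$ is at most $o(1)$ with probability $1-o(1)$.

In the planted case, condition on $X$. Then $\Pr[b=3\mid T]=(1+\sigma(T))/2$, where
\[
\sigma(T)=\theta'\,(-1)^{k-1+|T\cap X|}\,\one[\,|T|=d\,].
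\]
This distribution is $\theta$-nearly independent, by comparison with the null distribution. Let $A_X\in\C_n$ be $(1-\eps)$-optimal for $F^X$. The function $R_X$ has excess $g_X-1$ at $b=3$ and $1-g_X$ at $b=4$. By Lemma~\ref{lem:rigid}, the expected excess of $A_X$ is therefore at least
\begin{equation}\label{eq:excess}
\E_T\bigl[\sigma(T)(g_X(T)-1)\bigr]-320kd\eps-o(1).
\end{equation}

With probability $1-o(1)$, the size of $X$ is within $N^{2/3}$ of $N/2$. For such $X$, the law of $|T\cap X|$ given $|T|=d$ tends to the binomial law with parameters $d$ and $1/2$. Also $\Pr[|T|=d]\to e^{-d}d^d/d!\ge1/(e\sqrt d)$. We have $\sum_{z\le d}(-1)^z\binom dz=0$ and $\sum_{z<k}(-1)^z\binom dz=(-1)^{k-1}\binom{d-1}{k-1}$. So the expectation in~\eqref{eq:excess} tends to
\[
\theta'\,\frac{e^{-d}d^d}{d!}\binom{d-1}{k-1}2^{-d}\ \ge\ \frac{\theta'\,2^{2k-d}}{4e\sqrt{kd}}\ \ge\ \frac{\theta'\,2^{2k-d}}{8d}=:\alpha.
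\]
Here we used $\binom{d-1}{k-1}\ge\binom{2k-1}{k-1}\ge4^k/(4\sqrt k)$ and $k\le d/2$.

Run the ERM algorithm on the profiles, subtract the sample average of $\beta(T)+3$ from its output, and accept if the result exceeds $\alpha/4$. When the algorithm succeeds, it underestimates the optimum by at most $4k\eps$ and does not overestimate it. By~\eqref{eq:d},
\[
320kd\eps+4k\eps\le162d^2\eps\le\alpha/2.
\]
Hoeffding's inequality, applied to $A_X$, now shows that the test accepts with probability at least $2/3-o(1)$ in the planted case. It accepts with probability at most $1/3+o(1)$ in the null case. This contradicts Assumption~\ref{ass}.
\end{proof}

Taking $\theta=0.01$, with $k=1$ or $k=\lfloor(c\theta/\eps)^{1/3}\rfloor$, gives the following.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds, $H\ge4$, and $\eps$ is sufficiently small. Every $\eps$-optimal single-item class with polynomial-time $(1-\eps)$-approximate ERM has pseudo-dimension $n^{\Omega(\log(1/\eps))}$. For some number $k=\Theta(\eps^{-1/3})$ of items, the corresponding bound is $n^{\Omega(\eps^{-1/3})}$. Both bounds hold even if ERM is required only on samples from $0.01$-nearly independent distributions.
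\end{corollary}

\section*{Open Questions}

The main remaining question is the exponent for ordinary ERM with one item. Under sparse LPN, a class that improves on $1/\sqrt\eps$ can be neither convex nor amenable to signed optimization. Such a class may nevertheless exist: for the related problem of agnostically learning disjunctions, there are algorithms that beat the approximate degree bound~\cite{DKR}.

Our upper bound relies on randomized allocations, and its linear program has $n^{\Theta(1/\eps)}$ constraints. It would be interesting to know whether deterministic auctions can match its pseudo-dimension, and whether the running time can also be reduced to $n^{O(1/\sqrt\eps)}$.

\end{document}
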